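\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\def\P{\operatorname{\mathbf{P}}}
\def\R{\mathbb{R}}
\def\He{\mathrm{He}}
\def\Var{\operatorname{Var}}
\def\Cov{\operatorname{Cov}}
\def\eps{\varepsilon}
\allowdisplaybreaks[4]

\title{\textbf{Optimal convergence rates for maxima and minima of bivariate Gaussian triangular arrays with nearly equal variances}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract.}~~For independent standard bivariate Gaussian vectors with correlations $1-m(i/n)/\log n$, where $m$ is positive, continuous and monotone, Lu and Peng showed that the joint distribution of the maxima and minima approaches its limit at the rate $\log\log n/\log n$. We determine how far this rate can be improved by multiplying the entries by deterministic factors in $[1,1+c/\sqrt{2\log n}]$, keeping the correlations and the limit law. Let $h_k$ be the largest zero of the Hermite polynomial $\He_k$. If $h_k<c<h_{k+1}$, the best uniform error under linear normalization has exact order $(\log n)^{-k}$. The lower bound holds for arbitrary correlations. If the two coordinates of each vector must share one factor, the same rates are attained for every nonconstant positive Lipschitz $m$, whereas for constant $m$ no such factors, of any size, improve on the order $\log\log n/\log n$.

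{\bf Keywords.}~~Bivariate Gaussian triangular array; maximum and minimum; optimal convergence rate; unequal variances; Hermite polynomial.
\end{quote}

\section{Introduction}
\label{sec1}

Let the $n$th row of a triangular array consist of independent Gaussian vectors $(\xi_{ni},\eta_{ni})$, $1\le i\le n$, with standard margins and correlations $\rho_{ni}$. Write $\mathbf M_n$ and $\mathbf m_n$ for the componentwise maximum and minimum of this row. Let $\Phi$ and $\varphi$ be the standard Gaussian distribution function and density, put $\overline\Phi=1-\Phi$ and $\Lambda(x)=\exp(-e^{-x})$, and define $b_n$ by $\overline\Phi(b_n)=1/n$.

H\"usler and Reiss (1989) found the limit law of $\mathbf M_n$ when $\rho_{ni}=\rho_n$ and $(1-\rho_n)\log n$ converges. Engelke et al.\ (2015) showed that correlations varying along the row lead to max-mixtures of these laws. Liao and Peng (2016) studied the model
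\begin{equation}\label{rho}
\rho_{ni}=1-\frac{m(i/n)}{\log n},\qquad 1\le i\le n,
\end{equation}
with $m$ positive and continuous on $[0,1]$. Its limit law is
\begin{equation}\label{H}
H(x,y)=\exp\left\{-\int_0^1\left[e^{-x}\Phi\Big(\lambda(u)+\frac{y-x}{2\lambda(u)}\Big)
+e^{-y}\Phi\Big(\lambda(u)+\frac{x-y}{2\lambda(u)}\Big)\right]du\right\},
\end{equation}
where $\lambda(u)=\sqrt{m(u)}$. Lu and Peng (2016) included the minima. With
\begin{equation}\label{uv}
\mathbf u=(b+ax_2,\,b+ay_2),\qquad \mathbf v=(-b+ax_1,\,-b+ay_1)
\end{equation}
and $(a,b)=(1/b_n,b_n)$, they proved that
\[
\P(\mathbf M_n\le\mathbf u,\ \mathbf m_n\le \mathbf v)\to H(x_2,y_2)\widetilde H(x_1,y_1),
\qquad \widetilde H(x,y)=1-\Lambda(-x)-\Lambda(-y)+H(-x,-y).
\]
By their Theorem 2, if $m$ is also monotone, the error at each point is asymptotic to a positive multiple of $\log\log n/\log n$. Their Theorems 3 and 4 give the rate $1/\log n$ in two degenerate cases.

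Slow convergence is typical of Gaussian extremes. For an i.i.d.\ Gaussian sequence, Hall (1979) proved that no linear normalization gives an error of smaller order than $1/\log n$; see Ma and Tian (2025) for exact constants under several normalizations. The order $(\log n)^{-2}$ is reached by squaring the maximum (Hall, 1980) or by changing the approximating law (Cohen, 1982), and Zhu and Xiao reach $(\log n)^{-3}$ by a further nonlinear transformation. For identically distributed bivariate rows, expansions and uniform rates are given by Hashorva et al.\ (2016) and Liao and Peng (2014), and nonlinear normalizations are treated by Zhou and Peng (2016) and Weng and Liao (2017). In the model \eqref{rho}, the rate is still $\log\log n/\log n$ after the margins have been made uniform (Wang et al., 2017).

These rates all concern entries with equal variances. Once the vectors of a row are not identically distributed, it is natural to ask how much depends on that assumption. Theorem 2.1 of Engelke et al.\ (2015) gives limit laws when the variances differ on the scale $1/\log n$, but it does not address rates.

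This paper finds the best rate when the variances differ on the scale $1/\sqrt{\log n}$. Given deterministic positive factors $\sigma=(\sigma_{ni},\sigma'_{ni})_{1\le i\le n}$, let $\mathbf M_n^\sigma$ and $\mathbf m_n^\sigma$ be the componentwise maximum and minimum of the vectors $(\sigma_{ni}\xi_{ni},\sigma'_{ni}\eta_{ni})$, whose correlations are still $\rho_{ni}$. With $\mathbf u,\mathbf v$ as in \eqref{uv}, put
\begin{equation}\label{Delta}
\Delta_n(\sigma)=\inf_{a>0,\,b\in\R}\ \sup_{x_1,y_1,x_2,y_2\in\R}
\left|\P(\mathbf M_n^\sigma\le\mathbf u,\ \mathbf m_n^\sigma\le\mathbf v)-H(x_2,y_2)\widetilde H(x_1,y_1)\right|.
\end{equation}
Let $\Delta_n^*(c)$ be the infimum of $\Delta_n(\sigma)$ subject to
\begin{equation}\label{band}
1\le\sigma_{ni},\sigma'_{ni}\le 1+\frac{c}{\sqrt{2\log n}},\qquad 1\le i\le n.
\end{equation}
Under the assumptions of Theorem 2 of Lu and Peng (2016), we show that $\Delta_n^*(c)$ has order $(\log n)^{-1}$ for $0<c<1$, order $(\log n)^{-2}$ for $1<c<\sqrt3$, and so on. One power of $\log n$ is gained each time $c$ passes the largest zero of a Hermite polynomial.

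Some ingredients come from elsewhere. That a Gaussian scale mixture can have exactly exponential tails is classical; see Andrews and Mallows (1974). Moment matching by Gauss quadrature is a standard way to approximate Gaussian mixtures; see Wu and Verd\'u (2010) and Ma et al.\ (2024). The last step of our lower bound is a Chebyshev--Markov argument from the theory of moments. That unequal variances of the two coordinates act as shifts in the limit is seen in Theorem 2.1 of Engelke et al.\ (2015). We use such shifts to work with the prescribed correlations \eqref{rho}.

Section \ref{sec2} states the results, and Section \ref{sec3} proves them.

\section{Main results}
\label{sec2}

Define the Hermite polynomials by $e^{zX-X^2/2}=\sum_{k\ge0}\He_k(z)X^k/k!$, and let $h_k$ be the largest zero of $\He_k$. The sequence $h_k$ increases strictly to infinity, and
\[
h_1=0,\qquad h_2=1,\qquad h_3=\sqrt3,\qquad h_4=\sqrt{3+\sqrt6}.
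\]
We write $A_n\asymp B_n$ if $A_n/B_n$ is bounded away from $0$ and $\infty$ for large $n$. We begin with the lower bound, which needs no assumption on the correlations.

\begin{theorem}\label{th1}
Let $k\ge1$ and $0\le c<h_{k+1}$. There is $C=C(k,c)$ such that, for all large $n$, all factors satisfying \eqref{band} and all $a>0$, $b\in\R$,
\begin{equation}\label{lower}
\sup_{x\in\R}\Big|\P\Big(\max_{1\le i\le n}\sigma_{ni}\xi_{ni}\le b+ax\Big)-\Lambda(x)\Big|\ge\frac{1}{C(\log n)^k}.
\end{equation}
In particular $\Delta_n^*(c)\ge C^{-1}(\log n)^{-k}$, whatever the correlations $\rho_{ni}$ are.
\end{theorem}

\begin{remark}
The case $c=0$, $k=1$ is the lower bound of Hall (1979). Since \eqref{lower} concerns one margin, it also applies when the four extremes have separate norming constants, and when $H$ is replaced by any law with Gumbel margins. Thus the uniform error in the degenerate cases of Lu and Peng (2016) cannot be $o(1/\log n)$ if $c<1$.
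\end{remark}

The next result attains this bound for the joint law of all four extremes, without changing any correlation.

\begin{theorem}\label{th2}
Suppose that \eqref{rho} holds with $m$ positive, continuous and monotone on $[0,1]$. Let $k\ge1$ and $c>h_k$. Then there are factors satisfying \eqref{band} for which
\[
\Delta_n(\sigma)=O\big((\log n)^{-k}\big).
\]
\end{theorem}

\begin{corollary}\label{cor1}
Suppose that \eqref{rho} holds with $m$ positive, continuous and monotone on $[0,1]$.
\begin{itemize}
\item[(i)] If $h_k<c<h_{k+1}$, then $\Delta_n^*(c)\asymp(\log n)^{-k}$.
\item[(ii)] For a sequence $c_n\ge0$, the error $\Delta_n^*(c_n)$ is $O((\log n)^{-k})$ for every $k$ if and only if $c_n\to\infty$.
\end{itemize}
\end{corollary}

\begin{remark}
The thresholds arise as follows. Near the level of the maximum, a rescaled Gaussian density is proportional to $e^{-x}e^{-X^2/2}$, with $X\approx x/\sqrt{2\log n}$. Factors satisfying \eqref{band} multiply it, to first order, by the Laplace transform at $X$ of a positive measure on an interval of length $2c$. This transform cancels $e^{-X^2/2}$ up to $O(X^{2k})$ when the measure has the Gaussian moments of orders below $2k$. The shortest interval carrying such a measure has length $2h_k$. At a threshold $c=h_k$, $k\ge2$, the theorems place $\Delta_n^*(c)$ between the orders $(\log n)^{-k}$ and $(\log n)^{-k+1}$. We do not determine the order there.
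\end{remark}

The construction for Theorem \ref{th2} gives slightly different factors to the two coordinates of a vector. If each vector may only be multiplied by a scalar, constant and nonconstant functions $m$ behave very differently.

\begin{theorem}\label{th3}
Suppose that \eqref{rho} holds, and consider only factors with $\sigma_{ni}=\sigma'_{ni}$ for all $i$.
\begin{itemize}
\item[(i)] If $m$ is a positive constant, then
\[
\inf_\sigma\Delta_n(\sigma)\asymp\frac{\log\log n}{\log n},
\]
where the infimum runs over all such positive factors, without the restriction \eqref{band}. This order is attained by $\sigma_{ni}\equiv1$.
\item[(ii)] If $m$ is positive, Lipschitz and not constant, then for all $k\ge1$ and $c>h_k$ there are such factors satisfying \eqref{band} with $\Delta_n(\sigma)=O((\log n)^{-k})$. This order is optimal for $h_k<c<h_{k+1}$.
\end{itemize}
\end{theorem}

\begin{remark}
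Part (ii) does not require monotonicity, and it covers the example $m(u)=1+u$ of Lu and Peng (2016). In both constructions the extremes are carried by a vanishing fraction of the row, whose factors are slightly larger than the rest.
\end{remark}

\section{Proofs}
\label{sec3}

Throughout, $n$ is large, $L=2\log n$, and $\varphi_\lambda$ is the $N(0,\lambda^2)$ density. Constants $C$ and implied constants may depend on $k$, $c$ and $m$, and may change from line to line.

We use Gauss quadrature (Szeg\H{o}, 1975, Section 3.4). If a positive measure has infinite support and finite moments, then for each $Q$ there are $Q$ distinct nodes in the convex hull of its support, with positive weights, which integrate all polynomials of degree below $2Q$ exactly. For the standard Gaussian measure the nodes are the zeros of $\He_Q$, and this Gauss--Hermite rule is symmetric about $0$.

Put
\[
K(X,z,\eps)=\exp\Big(-zX-\frac{(1+\eps z)X^2}{2}\Big)=\sum_{p\ge0}K_p(z,\eps)X^p .
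\]
Each $K_p$ is a polynomial, and $K_p(z,0)=(-1)^p\He_p(z)/p!$. Suppose that $B>0$, $\eps=B^{-1/2}$ and $S\sim N(0,s)$ with $s=B/(1+\eps z)$. Expanding $(B+x)^2$ shows that $S-B$ has density
\begin{equation}\label{dens}
\frac{e^{-B^2/(2s)}}{\sqrt{2\pi s}}\;e^{-x}K(\eps x,z,\eps).
\end{equation}

\medskip
\noindent{\bf Proof of Theorem \ref{th1}.}
The last assertion follows from \eqref{lower} on letting $x_1,y_1,y_2\to\infty$ in \eqref{Delta}. Suppose that \eqref{lower} fails. Then along a subsequence there are factors and constants $a,b$ for which its left side is $o(L^{-k})$. We work along this subsequence.

We first locate $a$ and $b$. Since $\prod_i\Phi(b/\sigma_{ni})\to e^{-1}$, we have $b>0$. The product then lies between $\Phi^n(b/(1+c/\sqrt L))$ and $\Phi^n(b)$, so $b\sim\sqrt L$. Hence $\max_i\overline\Phi(b/\sigma_{ni})\le n^{-1+o(1)}$, and taking logarithms gives
\begin{equation}\label{G}
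G(x):=\sum_{i=1}^n\overline\Phi\Big(\frac{b+ax}{\sigma_{ni}}\Big)=e^{-x}+o(L^{-k})\qquad\text{uniformly on }[0,1].
\end{equation}
Mills' inequalities $u\le\varphi(u)/\overline\Phi(u)\le u+1/u$, together with \eqref{band}, give
\[
-G'(x)/G(x)=a(b+ax)\big(1+O(L^{-1/2})\big),\qquad 0\le x\le1 .
\]
Integrating and using \eqref{G}, we get $ab+a^2/2=1+O(L^{-1/2})$. It follows that $a=O(L^{-1/2})$, $ab=1+O(L^{-1/2})$ and $-G'(0)\to1$.

Set $B=b/a\sim L$ and $\eps=B^{-1/2}$, and define $z_i$ by $1+\eps z_i=ab/\sigma_{ni}^2$. The $z_i$ are uniformly bounded, and
\begin{equation}\label{width}
\max_iz_i-\min_iz_i\le\sqrt B\,ab\,\big(1-(1+c/\sqrt L)^{-2}\big)=2c+o(1).
\end{equation}
Applying \eqref{dens} to the variables $\sigma_{ni}\xi_{ni}/a$ gives
\[
-G'(x)=e^{-x}\sum_{i=1}^n\omega_iK(\eps x,z_i,\eps),\qquad\text{where }\omega_i>0\text{ and }\sum_i\omega_i=-G'(0)\to1 .
\]
Let $\theta_p=\sum_i\omega_iK_p(z_i,\eps)-\mathbf 1_{\{p=0\}}$. Expand $K$ to order $2k$, with remainder $O(\eps^{2k+1})$, and integrate from $0$ to $x$. By \eqref{G},
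\[
\sum_{p=0}^{2k}\theta_p\eps^p\int_0^xt^pe^{-t}\,dt=o(\eps^{2k})\qquad\text{uniformly on }[0,1].
\]
These $2k+1$ integrals are fixed, linearly independent functions of $x$. Therefore $\theta_p\eps^p=o(\eps^{2k})$, and so $\theta_p\to0$, for each $p\le2k$.

Along a further subsequence, $\sum_i\omega_i\delta_{z_i}$ converges weakly to a probability measure $\mu$. We have $\int\He_p\,d\mu=0$ for $1\le p\le2k$, so $\mu$ has the standard Gaussian moments up to order $2k$. By \eqref{width}, it is supported in an interval $[\alpha,\beta]$ with $\beta-\alpha\le2c$.

Put $h=h_{k+1}$ and $P(z)=\He_{k+1}(z)/(z^2-h^2)$. The polynomial $(\beta-z)(z-\alpha)P(z)^2$ has degree $2k$ and is nonnegative on $[\alpha,\beta]$. Its $\mu$-integral can be computed by the $(k+1)$-point Gauss--Hermite rule, to which only the nodes $\pm h$ contribute. If $w>0$ is their common weight, then
\[
0\le wP(h)^2\big[(\beta-h)(h-\alpha)+(\beta+h)(-h-\alpha)\big]=-2wP(h)^2(h^2+\alpha\beta).
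\]
Since $P(h)\ne0$, this gives $h^2\le-\alpha\beta\le(\beta-\alpha)^2/4\le c^2$, a contradiction.
\qed

\medskip
For the upper bounds we write each vector as $(S+D,S-D)$. For functions on $\R^2$ define
\[
\|f\|=\iint|f(x,t)|\min(1,e^{4x})\,e^{4|t|}\,dx\,dt,
\]
and let
\[
f_*(x,t)=e^{-x}\int_0^1e^{-\lambda(u)^2/2}\varphi_{\lambda(u)}(t)\,du .
\]

\begin{lemma}\label{le1}
Let $B\sim L$. Let $(S_i,D_i)$, $1\le i\le n$, be independent nondegenerate centered Gaussian vectors with $\Var S_i\sim B$ and $\Var D_i=O(1)$ uniformly in $i$. Let $f_n$ be the sum of the densities of the vectors $(S_i-B,D_i)$. Suppose that $\|f_n-f_*\|=O(\delta_n)$, where $n^{-1/2}\le\delta_n\to0$. Then for the vectors $(S_i+D_i,S_i-D_i)$, with $a=1$ and $b=B$, the supremum in \eqref{Delta} is $O(\delta_n)$.
\end{lemma}

\noindent{\bf Proof.}
For $x,y,x',y'\in(-\infty,\infty]$ put
\[
A_i=\{S_i+D_i>B+x\ \text{ or }\ S_i-D_i>B+y\}.
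\]
Define $A_i'$ in the same way from $(-S_i,-D_i)$ and $(x',y')$. Let $\Pi_n$ be the probability that none of the events $A_i,A_i'$ occurs. We claim that, uniformly in the four arguments,
\begin{equation}\label{box}
\Pi_n=H(x,y)H(x',y')+O(\delta_n).
\end{equation}
The lemma then follows by inclusion--exclusion, with $(x,y)=(x_2,y_2)$, $x'\in\{-x_1,\infty\}$ and $y'\in\{-y_1,\infty\}$.

Let $r=\max(0,-x,-y,-x',-y')$ and $r_n=\log\log(1/\delta_n)$. Assume first that $r\le r_n$. The event $A_i$ says that $(S_i-B,D_i)$ lies in the set $\{(s,t):s>\min(x-t,y+t)\}$. The integral of $f_*$ over this set is
\[
\int_0^1\!\!\int_\R\max(e^{t-x},e^{-t-y})\,e^{-\lambda(u)^2/2}\varphi_{\lambda(u)}(t)\,dt\,du=-\log H(x,y),
\]
because $e^{\pm t-\lambda^2/2}\varphi_\lambda(t)=\varphi_\lambda(t\mp\lambda^2)$. On this set $s+|t|>-r$, so $\min(1,e^{4s})e^{4|t|}\ge e^{-4r}$. Hence
\[
\sum_i\P(A_i)=-\log H(x,y)+O(\delta_ne^{4r}).
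\]
By symmetry, the same holds for the $A_i'$ with $(x',y')$.

The event $A_i\cap A_i'$ forces $|D_i|>B-r$, so it has probability $O(n^{-2})$. Also $\P(A_i\cup A_i')\le n^{-1+o(1)}$, since $\Var(S_i\pm D_i)\sim B$ and $r\le\log\log n$. By independence,
\[
\log\Pi_n=\log\big(H(x,y)H(x',y')\big)+O(\delta_ne^{4r}).
\]
Here $\delta_ne^{4r}\le\delta_n\log^4(1/\delta_n)\to0$, and $H(x,y)H(x',y')\le\exp(1-e^r)$. This proves \eqref{box} for $r\le r_n$.

If some argument is below $-r_n$, raise it to $-r_n$ and raise the others to $\infty$. By monotonicity and the case just proved, both $\Pi_n$ and $H(x,y)H(x',y')$ are at most $\Lambda(-r_n)+O(\delta_n)=O(\delta_n)$.
\qed

\begin{lemma}\label{le2}
If $\gamma>h_k$, there are distinct $z_1,\dots,z_{2k}\in(-\gamma,\gamma)$ and $w_1,\dots,w_{2k}>0$ such that $\sum_jw_j\He_p(z_j)=\mathbf 1_{\{p=0\}}$ for $0\le p<2k$.
\end{lemma}

\noindent{\bf Proof.}
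The $k$-point Gauss--Hermite rule has the required moments, and its nodes lie in $(-\gamma,\gamma)$. At this rule, the map from $k$ nodes and $k$ weights to the moments of orders $0,\dots,2k-1$ has a nonsingular Jacobian, because a polynomial of degree below $2k$ with $k$ double zeros vanishes. Add $k$ further points of $(-\gamma,\gamma)$ with sufficiently small positive weights. By the inverse function theorem, a small change of the original nodes and weights restores the moments.
\qed

\medskip
Both constructions use the following setting. Fix $h_k<\gamma<z_0<c$, take $z_1,\dots,z_{2k}$ from Lemma \ref{le2}, and put $d_j=\gamma+z_j>0$. For $0\le j\le2k$ let
\[
B=L-\gamma\sqrt L,\qquad\eps=B^{-1/2},\qquad s_j=\frac B{1+\eps z_j},\qquad N_j=\sqrt{2\pi s_j}\,e^{B^2/(2s_j)}.
\]
Then
\begin{equation}\label{sj}
s_j/L=1-\eps d_j+O(\eps^2),\qquad\log(N_j/n)=\tfrac12(z_j-\gamma)\sqrt L+O(\log L).
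\end{equation}
In particular,
\begin{equation}\label{Nj}
n/N_0=o(\eps^{2k}),\qquad\text{and}\qquad n^{1-o(1)}\le N_j=o(n\eps^{2k})\quad\text{for }1\le j\le2k .
\end{equation}

Let $I=[\lambda_-,\lambda_+]\subset(0,\infty)$ be the range of $\lambda(\cdot)$. For $\lambda\in I$ and $\beta=O(1/B)$, define $\phi\in(0,\pi/2)$ and $\kappa>0$ by
\begin{equation}\label{kappa}
\cos\phi=1-\frac{2\lambda^2}L,\qquad
\kappa=\frac{(1-\beta^2)\sin\phi}{\cos\phi+\sqrt{1-\beta^2\sin^2\phi}}=\frac{\lambda}{\sqrt{L-\lambda^2}}\big(1+O(\beta^2)\big).
\end{equation}
A \emph{vector with parameters $(j,\lambda,\beta)$} is $(S+D,S-D)$, where
\[
S\sim N(0,s_j),\qquad D=\beta S+\kappa\sqrt{s_j}\,W,
\]
and $W\sim N(0,1)$ is independent of $S$. Since $1-\beta^2-\kappa^2=2\kappa\cot\phi$, its correlation is
\[
\frac{1-\beta^2-\kappa^2}{\sqrt{(1-\beta^2-\kappa^2)^2+4\kappa^2}}=\cos\phi=1-\frac{\lambda^2}{\log n}.
\]
The index $i$ will always receive $\lambda=\lambda(i/n)$, so that \eqref{rho} holds exactly.

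The two variances are $s_j((1\pm\beta)^2+\kappa^2)=s_j(1+O(\eps^2))$, and they are equal if $\beta=0$. The ratio of any two standard deviations in a row of such vectors is therefore at most
\[
1+\tfrac12(z_0+\gamma)\eps+O(\eps^2)\le1+c/\sqrt L .
\]
After division by its smallest standard deviation, the row is distributed as $(\sigma_{ni}\xi_{ni},\sigma'_{ni}\eta_{ni})_{i\le n}$ with factors satisfying \eqref{band}. This division is absorbed by $a$ and $b$. By Lemma \ref{le1}, it suffices to choose $j$ and $\beta$ for each index so that
\begin{equation}\label{goal}
\|f_n-f_*\|=O(\eps^{2k}).
\end{equation}

By \eqref{dens}, the density of $(S-B,D)$ is $F/N_j$, where
\begin{equation}\label{F}
F(x,t)=e^{-x}K(\eps x,z_j,\eps)\,\varphi_{\kappa\sqrt{s_j}}\big(t-\beta(B+x)\big).
\end{equation}
We shall take $\beta=\lambda\beta_0$, with $\beta_0=O(1/B)$ independent of $\lambda$. By the explicit formula in \eqref{kappa}, $\kappa\sqrt{s_j}$ is then bounded above and away from zero, and has a bounded derivative in $\lambda$. The mean $\beta(B+x)$ and its derivative in $\lambda$ are $O(1+\eps^2|x|)$. Also $K(\eps x,z_j,\eps)\le e^{C\eps|x|}$. Thus
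\[
\min(1,e^{4x})\int\big(F+|\partial_\lambda F|\big)e^{4|t|}\,dt\le Ce^{-|x|/2},
\]
and so, uniformly in $\lambda\in I$,
\begin{equation}\label{bounds}
\|F\|\le C,\qquad\|\partial_\lambda F\|\le C,\qquad\|F\mathbf 1_{\{|x|>1/\eps\}}\|=o(\eps^{2k}).
\end{equation}
The same three bounds hold for $e^{-x}\varphi_\lambda(t)$.

Every index not assigned below receives $j=0$ and $\beta=0$. By \eqref{Nj} and \eqref{bounds}, these indices together contribute $O(n/N_0)=o(\eps^{2k})$ to $f_n$ in norm.

\medskip
\noindent{\bf Proof of Theorem \ref{th2}.}
By \eqref{sj}, the conditional variance of $D$ falls short of $\lambda^2$ by about $\lambda^2\eps d_j$. We compensate by mixing over $\beta$. Let $\vartheta_l$ and $v_l$, $1\le l\le4k$, be the nodes and weights of the $4k$-point Gauss--Hermite rule. For $1\le j\le2k$, a vector of \emph{type $(j,l)$} has parameters $(j,\lambda,\beta)$ with
\[
\beta=\lambda\sqrt{\eps d_j}\,\vartheta_l/B .
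\]
Let $F_{jl}^\lambda$ be the corresponding function \eqref{F}.

We first find positive, uniformly bounded weights $\omega_{jl}(\lambda)$ such that
\begin{equation}\label{mix}
\Big\|\sum_{j,l}\omega_{jl}(\lambda)F_{jl}^\lambda-e^{-x}\varphi_\lambda(t)\Big\|=O(\eps^{2k})\qquad\text{uniformly in }\lambda\in I .
\end{equation}
By \eqref{sj} and \eqref{kappa}, we can write $\kappa^2s_j=\lambda^2(1-\eps d_{jl})$ with $d_{jl}=d_j+O(\eps)$. Hold $\eps$ and $\lambda$ fixed, and for auxiliary variables $X,Y$ put
\[
\Psi_{jl}(X,Y;t)=K(X,z_j,\eps)\,\varphi_{\sqrt{1-Y^2d_{jl}}}\Big(t-Y\sqrt{d_j}\,\vartheta_l(1+\eps X)\Big).
\]
Then $F_{jl}^\lambda(x,t)=e^{-x}\lambda^{-1}\Psi_{jl}(\eps x,\sqrt\eps;t/\lambda)$.

For $d>0$, the coefficient of $Y^q$ in $\varphi_{\sqrt{1-Y^2d}}(t-Y\mu)$ is
\[
\frac{d^{q/2}}{q!}\He_q(\mu/\sqrt d)\,\He_q(t)\varphi(t).
\]
This is Mehler's formula, and it follows from the generating function of the $\He_q$ by taking Fourier transforms in $t$. Hence the coefficient of $X^pY^q$ in $\Psi_{jl}$ is $A_{pq,jl}\He_q(t)\varphi(t)$, where $A_{pq,jl}$ does not depend on $t$ and
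\[
A_{pq,jl}=\frac{(-1)^p}{p!\,q!}\,\He_p(z_j)\,d_j^{q/2}\,\He_q(\vartheta_l)+O(\eps)
\]
uniformly in $\lambda\in I$. Consider the square linear system
\begin{equation}\label{system}
\sum_{j=1}^{2k}\sum_{l=1}^{4k}A_{pq,jl}\,\omega_{jl}=\mathbf 1_{\{p=q=0\}},\qquad0\le p<2k,\quad0\le q<4k .
\end{equation}

The limit of this system as $\eps\to0$ is nonsingular. Indeed, let $\omega$ solve the homogeneous limit system. The matrix $(\He_p(z_j))_{p,j}$ is invertible and $d_j>0$, so $\sum_l\omega_{jl}\He_q(\vartheta_l)=0$ for all $j$ and $q$. The matrix $(\He_q(\vartheta_l))_{q,l}$ is also invertible, so $\omega=0$. By Lemma \ref{le2} and the exactness of the Gauss--Hermite rule, the limit system has the strictly positive solution $w_jv_l$. For large $n$, therefore, \eqref{system} has a solution $\omega_{jl}(\lambda)=w_jv_l+O(\eps)>0$.

For $|X|\le1$ and $|Y|\le\sqrt\eps$, each partial derivative of $\Psi_{jl}$ in $(X,Y)$ of fixed order is $O(e^{-t^2/4})$. Apply Taylor's formula first in $Y$, and then to each coefficient in $X$. By \eqref{system},
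\[
\Big|\sum_{j,l}\omega_{jl}(\lambda)\Psi_{jl}(X,Y;t)-\varphi(t)\Big|\le C\big(X^{2k}+Y^{4k}\big)e^{-t^2/4}.
\]
So on $|x|\le1/\eps$ the function inside the norm in \eqref{mix} is bounded in absolute value by $C\eps^{2k}(1+x^{2k})e^{-x}e^{-t^2/(4\lambda^2)}$. The region $|x|>1/\eps$ is covered by \eqref{bounds}. This proves \eqref{mix}.

We now assign the types. Let $J=\lfloor\sqrt n\rfloor$ and $\lambda_r=\lambda(r/J)$. Split the row into the blocks $\{i:(r-1)/J<i/n\le r/J\}$, $1\le r\le J$. In block $r$, give the type $(j,l)$ to
\[
\left\lfloor e^{-\lambda_r^2/2}\,\omega_{jl}(\lambda_r)\,N_j/J\right\rfloor
\]
indices. There is room for all types, since each block has at least $n/J-1$ elements and $N_j=o(n)$.

By \eqref{bounds} and the monotonicity of $m$, replacing $\lambda(i/n)$ by $\lambda_r$ for the chosen indices changes $f_n$ in norm by at most
\[
\frac CJ\sum_{r=1}^J|\lambda_r-\lambda_{r-1}|=O(1/J).
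\]
Removing the integer parts changes it by $O(J/\min_{j\ge1}N_j)=O(n^{-1/3})$. By \eqref{mix}, it follows that
\[
\Big\|f_n-\frac1J\sum_{r=1}^Je^{-\lambda_r^2/2}e^{-x}\varphi_{\lambda_r}(t)\Big\|=O(\eps^{2k}).
\]
By monotonicity again, this Riemann sum is within $O(1/J)$ of $f_*$ in norm. Hence \eqref{goal} holds.
\qed

\medskip
\noindent{\bf Proof of Corollary \ref{cor1}.}
Part (i) combines Theorems \ref{th1} and \ref{th2}. For (ii), note that $\Delta_n^*(c)$ is nonincreasing in $c$. If $c_n\to\infty$, Theorem \ref{th2} applies for every $k$. Otherwise $c_n\le c<h_{k+1}$ along a subsequence, for some $c$ and $k$, and Theorem \ref{th1} excludes the rate $O((\log n)^{-k-1})$.
\qed

\medskip
\noindent{\bf Proof of Theorem \ref{th3}.}
We begin with (i). Let $m\equiv\lambda^2$ and $\rho=1-2\lambda^2/L$, and put
\[
\kappa=\sqrt{(1-\rho)/(1+\rho)}=\lambda/\sqrt{L-\lambda^2}.
\]

For the upper bound, define $B$ afresh by $\sqrt{2\pi B}\,e^{B/2}=ne^{\lambda^2/2}$, so that $B=L-\log L+O(1)$. A constant multiple of the original row has the form $(S_i+D_i,S_i-D_i)$ with independent $S_i\sim N(0,B)$ and $D_i\sim N(0,\kappa^2B)$. For this row,
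\[
f_n(x,t)=e^{-\lambda^2/2}e^{-x-x^2/(2B)}\varphi_{\kappa\sqrt B}(t),\qquad\kappa\sqrt B=\lambda+O\Big(\frac{\log L}L\Big).
\]
Thus Lemma \ref{le1} applies with $\delta_n=(\log L)/L$.

For the lower bound, let $\Phi_\rho(u)=\P(\xi_{n1}\le u,\eta_{n1}\le u)$, and put $\psi_1=-\log\Phi$ and $\psi_2=-\log\Phi_\rho$. We use the formula of Owen (1956),
\[
1-\Phi_\rho(u)=\overline\Phi(u)+\frac1\pi\int_0^\kappa\frac{e^{-u^2(1+t^2)/2}}{1+t^2}\,dt .
\]
Dropping the denominator and using Mills' inequality, we get for $u>0$
\begin{equation}\label{owen}
1-\Phi_\rho(u)\le\overline\Phi(u)+\frac{\varphi(u)}u\big(2\Phi(\kappa u)-1\big)\le2\Phi(\kappa u)(1+u^{-2})\overline\Phi(u).
\end{equation}
We claim that, for large $n$,
\begin{equation}\label{point}
\psi_2(u)\le\Big(2\Phi(\kappa b_n)+\frac CL\Big)\psi_1(u)+\frac C{nL}\qquad\text{for all }u>0 .
\end{equation}

Note that $\kappa b_n\to\lambda$ and $1<2\Phi(\lambda/2)<2\Phi(\lambda)$. If $u_0$ is a large enough constant, \eqref{owen} therefore gives $\psi_2\le2\Phi(\kappa b_n)\psi_1$ on $[u_0,b_n/2]$. The same inequality holds on $(0,u_0]$, where $\psi_2/\psi_1\to1$ uniformly because $\kappa\to0$. For $u\ge b_n/2$ we have $\overline\Phi(u)\le n^{-1/5}$, and \eqref{owen} gives
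\[
\psi_2(u)\le\Big(2\Phi(\kappa u)+\frac CL\Big)\overline\Phi(u)
\le\Big(2\Phi(\kappa b_n)+\frac CL\Big)\psi_1(u)+\kappa(u-b_n)_+\overline\Phi(u).
\]
Since $\overline\Phi(b_n+t)\le e^{-b_nt}/n$ for $t\ge0$, the last term is at most $\kappa/(nb_n)\le C/(nL)$. This proves \eqref{point}.

Now take any common factors and any $a,b$, and let $\delta$ be the supremum in \eqref{Delta}. We may assume that $\delta$ is small. Let $x_1,y_1\to\infty$, and take $(x_2,y_2)=(0,\infty)$ and $(0,0)$ in turn. This gives
\[
\sum_i\psi_1(b/\sigma_{ni})=1+O(\delta),\qquad\sum_i\psi_2(b/\sigma_{ni})=2\Phi(\lambda)+O(\delta).
\]
The first relation forces $b>0$. Summing \eqref{point} over $u=b/\sigma_{ni}$, we obtain
\[
2\Phi(\lambda)-2\Phi(\kappa b_n)\le C\delta+C/L .
\]
As $b_n^2=L-\log L+O(1)$, the left side is asymptotic to $\lambda\varphi(\lambda)(\log L)/L$. Hence $\delta\ge(\log L)/(CL)$, which proves (i).

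We turn to (ii). Optimality follows from Theorem \ref{th1}. For the construction we return to the setting of \eqref{sj}--\eqref{bounds}, now with $\beta=0$ for every index. Then $D$ is independent of $S$ and has standard deviation
\begin{equation}\label{T}
T_j(\lambda)=\lambda\sqrt{s_j/(L-\lambda^2)}=\lambda\big(1-\tfrac12\eps d_j+O(\eps^2)\big).
\end{equation}
The values of $T_j$ miss the top of $I$. We therefore first replace the mixing measure by one that stays away from $\lambda_+$.

Let $\nu$ be the image of the measure $e^{-\lambda(u)^2/2}du$ under $\lambda(\cdot)$, so that $\nu(I)\le1$ and $f_*=e^{-x}\int\varphi_\lambda(t)\,\nu(d\lambda)$. Since $\lambda(\cdot)$ is Lipschitz and maps $[0,1]$ onto the nondegenerate interval $I$, the measure $\nu$ dominates a positive multiple of Lebesgue measure on $I$. Let $\ell_r$ and $\pi_r$, $1\le r\le Q$, be the nodes and weights of its Gauss rule with $Q=\lceil(\log L)^2\rceil$ points.

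We need two classical facts on polynomials; see DeVore and Lorentz (1993). By Bernstein's theorem, a function analytic and bounded by $1$ in a fixed complex neighborhood of $I$ is within $Ce^{-Q/C}$ on $I$ of a polynomial of degree below $Q$. By Markov's inequality, such a polynomial $P$ satisfies $\max_I|P'|\le2Q^2|I|^{-1}\max_I|P|$.

The function $\lambda\mapsto\varphi_\lambda(t)$ is analytic and bounded by $Ce^{-t^2/C}$ in a fixed complex neighborhood of $I$. Bernstein's theorem, with the exactness and positivity of the rule, gives
\begin{equation}\label{quad}
\Big\|f_*-e^{-x}\sum_r\pi_r\varphi_{\ell_r}(t)\Big\|\le Ce^{-Q/C}=o(\eps^{2k}).
\end{equation}
Next fix $r$. Let $P$ be a real polynomial of degree $Q-1$ that vanishes at all nodes except $\ell_r$ and has $\max_I|P|=1$. By Markov's inequality, $|P|\ge1/2$ on a subinterval of $I$ of length $|I|/(4Q^2)$. Since the rule is exact in degree $2Q-1$,
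\[
\lambda_+-\ell_r\ge(\lambda_+-\ell_r)\int P^2\,d\nu=\int(\lambda_+-\lambda)P(\lambda)^2\,\nu(d\lambda)\ge\frac1{CQ^4}.
\]
As $\eps=o(Q^{-4})$ and $d_j>0$, formula \eqref{T} now gives $T_j(\lambda_-)<\ell_r<T_j(\lambda_+)$. By continuity there are points $u_{jr}\in[0,1]$ with
\[
T_j(\lambda(u_{jr}))=\ell_r,\qquad1\le j\le2k,\quad1\le r\le Q .
\]

The matrix $(K_p(z_j,0))$, $0\le p<2k$, $1\le j\le 2k$, is invertible. By Lemma \ref{le2}, the system
\[
\sum_{j=1}^{2k}\omega_jK_p(z_j,\eps)=\mathbf 1_{\{p=0\}},\qquad0\le p<2k,
\]
therefore has a solution $\omega_j=w_j+O(\eps)>0$. By Taylor's formula,
\begin{equation}\label{one}
\Big|\sum_j\omega_jK(\eps x,z_j,\eps)-1\Big|\le C\eps^{2k}x^{2k},\qquad|x|\le1/\eps .
\end{equation}

For each pair $(j,r)$, choose $\lfloor\omega_j\pi_rN_j\rfloor$ indices $i$ with $|i/n-u_{jr}|\le\eps^{2k}$, and give them the parameters $(j,\lambda(i/n),0)$. These sets can be chosen disjoint: each window contains at least $n\eps^{2k}-1$ indices, while by \eqref{Nj} only $o(n\eps^{2k})$ indices are needed in total.

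Since $\lambda(\cdot)$ is Lipschitz and $\sum_{j,r}\omega_j\pi_r=O(1)$, replacing $\lambda(i/n)$ by $\lambda(u_{jr})$ changes $f_n$ by $O(\eps^{2k})$ in norm, by \eqref{bounds}. Removing the integer parts changes it by $O(Q/\min_{j\ge1}N_j)$. Thus
\[
\Big\|f_n-e^{-x}\sum_j\omega_jK(\eps x,z_j,\eps)\sum_r\pi_r\varphi_{\ell_r}(t)\Big\|=O(\eps^{2k}).
\]
Together with \eqref{one}, the last bound in \eqref{bounds}, and \eqref{quad}, this gives \eqref{goal}. As $\beta=0$ throughout, $\sigma_{ni}=\sigma'_{ni}$ for every $i$.
\qed

\end{document}
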